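# Curvature-Independent Consensus and Fixed Points on Noncommutative $L_p$-Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Żuk's criterion gives fixed points for isometric group actions on Hilbert space when the link of a generating set has spectral gap above $1/2$. We prove the same criterion, with the same sharp threshold, on the noncommutative $L_p$-spaces of all von Neumann algebras, for all $1\le p<2$. Earlier spectral criteria degenerate as $p\to1$ and do not apply at $p=1$. This settles a question of Mimura for the groups that satisfy the criterion, including random triangular groups of density above $1/3$. The proof embeds a snowflake of $L_p$ horospherically into a Hadamard space with no lower curvature bound and runs Fréchet-mean consensus there. The resulting constants do not depend on $p$, and letting $p\to0$ gives a Poincaré inequality for matrix rank in characteristic zero. In characteristic two the embedding survives but the inequality fails, which answers two questions of Eskenazis, Mendel and Naor.

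## I. Introduction

Many rigidity problems ask whether a group of affine isometries of a Banach space has a fixed point. For Hilbert spaces and countable groups, this is Kazhdan's property (T). Żuk [1] showed that it can be certified by one eigenvalue of a finite graph: it suffices that the random walk on the link of a generating set has second eigenvalue $\lambda_2<1/2$. Property (T), and hence Żuk's condition, also gives fixed points on classical $L_p$-spaces for $1\le p\le2$ [2], [3].

Much less is known when functions are replaced by operators. Mimura asked whether a group with property (T) can act isometrically with unbounded orbits on a noncommutative space $L_p(M)$ with $p<2$ (see [4, §1]). We study the spectral case of this question: *does Żuk's condition force fixed points on every $L_p(M)$ with $1\le p<2$?*

Both standard methods break down here. The classical proof embeds $(L_p,\|x-y\|_p^{p/2})$ isometrically into Hilbert space, which is already impossible for the Schatten classes. Banach-space versions of Żuk's argument [5], [6] use linear averaging and interpolation. Their thresholds on $\lambda_2$ tend to zero as $p\to1$, and they do not cover $L_1(M)$.

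We take our approach from decentralized optimization. Cai, Sahinoglu and Shahrampour [7], using a contraction estimate of Chen and Sun [8], show that disagreement under implicit Fréchet-mean consensus is controlled by the spectral gap alone, however negative the curvature. So Hilbert space can be replaced by a target of arbitrarily negative curvature at no cost. We construct such a target for $L_p(M)$, in which each singular value of a displacement is measured along a horocycle. The paper makes three contributions.

- **Żuk's criterion on noncommutative $L_p$.** If $\lambda_2<1/2$, every affine isometric action on $L_p(M)$ with $1\le p<2$ has a fixed point (Theorem III.4). The orbit bound is independent of $p$ and $M$. To our knowledge, this gives the first infinite hyperbolic groups with fixed points on all preduals of von Neumann algebras. We do not decide Mimura's question for arbitrary Kazhdan groups.
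- **A Poincaré inequality for rank.** In characteristic zero, the rank distance satisfies a Poincaré inequality with constant $2/(1-\lambda_2)$, for every network and every matrix size (Theorem III.5).
- **Two-sided curvature bounds.** We give a countable metric space that embeds isometrically into both a nonpositively and a nonnegatively curved space, but does not embed coarsely on average into Hilbert space. This and a geodesic variant answer [9, Questions 4.9 and 4.10] negatively (Theorem III.6).

### A. Literature Review

**Fixed Points on Noncommutative $L_p$-Spaces.** For $1<p<\infty$, fixed point theorems are known for higher-rank lattices [10] and for elementary groups over finitely generated rings [11]. Marrakchi and de la Salle [4, Theorem 3] treat all Kazhdan groups on Schatten classes with $1<p\le2$. The criteria in [5], [6] allow every $M$, but for a given $\lambda_2>0$ they reach only exponents bounded away from $1$. Our use of the continuous core follows the use of the Maharam extension in [4].

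**Spectral Gaps in Nonpositive Curvature.** Wang [12] proved the link criterion for Hadamard manifolds, and Izeki and Nayatani [13] extended it through tangent cones. The tangent-space proof of Lemma III.2 is theirs, and the midpoint step of our algorithm is adapted from [5]. The geometry of our target is due to Bowen, Hayes and Lin [14]. What we add is the equivariant embedding of Lemma III.1. For $p\ge1$, Poincaré inequalities in $L_p(M)$ also follow from Mazur-map estimates [15], [16], without the constant that Żuk's threshold requires. Lubotzky and Zelmanov [17] derived expansion of subspaces from spectral gaps of unitary representations. Kondo [18] constructed CAT(0) spaces containing expanders.

## II. Preliminaries

A Hadamard space is a complete CAT(0) space [19]. Points $P_1,\dots,P_n$ of such a space, with probability weights $\nu_i$, have a unique Fréchet mean and a Fréchet variance,
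$$Q=\arg\min_{Z}\sum_i\nu_i\,d^2(Z,P_i),\qquad V_F(\{P_i\})=\sum_i\nu_i\,d^2(Q,P_i).$$
Jensen's inequality [20, Theorem 6.2] gives
$$d^2(Z,Q)\le\sum_i\nu_i\,d^2(Z,P_i)\quad\text{for every }Z.\tag{1}$$

A *network* is a stochastic matrix $W=(w_{ij})$ together with a positive probability vector $\nu$ such that $\nu_iw_{ij}=\nu_jw_{ji}$. We write $\lambda_2$ for the second-largest eigenvalue of $W$ and assume $\lambda_2<1$. For Hilbert-space vectors with $\sum_i\nu_iv_i=0$, diagonalizing $W$ gives
$$2(1-\lambda_2)\sum_i\nu_i\|v_i\|^2\le\sum_{i,j}\nu_iw_{ij}\|v_i-v_j\|^2.\tag{2}$$

### A. Problem Formulation

*1) Noncommutative $L_p$-spaces.* Let $M$ be any von Neumann algebra. We use Haagerup's construction [21], [22]. The continuous core $C(M)\supset M$ has a faithful normal semifinite trace $\tau$. The space $L_p(M)$ is an $M$-bimodule of $\tau$-measurable operators affiliated with $C(M)$, spanned by its positive elements $\varphi^{1/p}$, $\varphi\in M_*^+$. Each $x\in L_p(M)$ satisfies
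$$\tau\big(1_{(s,\infty)}(|x|)\big)=s^{-p}\|x\|_p^p,\qquad s>0.\tag{3}$$

The construction commutes with direct sums, matrix amplification and passage to the conjugate algebra. A $*$-isomorphism $\beta$ extends to a trace-preserving isomorphism of cores, which sends $\varphi^{1/p}$ to $(\varphi\circ\beta^{-1})^{1/p}$. For semifinite $M$, the space $L_p(M)$ is isometric to the usual tracial one. In particular, matrix algebras give the Schatten norms.

*2) The cone of positive operators.* Let $N$ be a von Neumann algebra on a separable Hilbert space, with a faithful normal semifinite trace $\tau$. Let $\mathrm{GL}^2(N)$ consist of the invertible $\tau$-measurable operators $g$ with $\log|g|\in L_2(N,\tau)$. Define
$$\mathcal P(N)=\{e^v: v=v^*\in L_2(N,\tau)\},\qquad d(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_2.$$
A copy of $M_2(\mathbb C)$ in $N$ whose minimal projections have trace $\varepsilon$ yields a hyperbolic plane of curvature $-1/(2\varepsilon)$ in $\mathcal P(N)$. By (3), arbitrarily small $\varepsilon$ will occur. Estimates that need a lower curvature bound are therefore unavailable.

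### B. Assumptions

**Assumption II.1 (Action).** We have $0<p<2$, and a countable group $\Gamma$ acts on $L_p(M)$ by $g\cdot x=T_gx+b_g$, where each $T_g$ is a complex-linear isometry.

Thus $T_{gh}=T_gT_h$ and $b_{gh}=b_g+T_gb_h$.

**Assumption II.2 (Link connectivity).** The group $\Gamma$ is generated by $s_1,\dots,s_n$, and there is a network on $\{1,\dots,n\}$ with $\lambda_2<1/2$ and the following property. When $(i,j)$ has law $\nu_iw_{ij}$, the elements $s_i^{-1}s_j$ and $s_i$ have the same law.

Since $(i,j)$ and $(j,i)$ have the same law, so do $s_i$ and $s_i^{-1}$.

Żuk's condition is a special case. There $S$ is a finite symmetric generating set without the identity, the link joins $s,s'\in S$ when $s^{-1}s'\in S$, and $W$ is its simple random walk. For $r\in S$, both the degree of $r$ and the number of oriented edges with $s^{-1}s'=r$ equal $|S\cap rS|$, so the two laws agree.

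### C. Auxiliary Geometric Lemmas

The first two lemmas are quoted. The third supplies the first-order calculus on $\mathcal P(N)$ that we need, without assuming a manifold structure.

**Lemma II.3** ([14, Theorem 1.2]). *The space $\mathcal P(N)$ is a Hadamard space. The set $\mathrm{GL}^2(N)$ is a group, and it acts transitively on $\mathcal P(N)$ by the isometries $P\mapsto gPg^*$.*

**Lemma II.4** ([23], and [24] for $p\le1$). *Let $0<p<2$ and let $T$ be a surjective complex-linear isometry of $L_p(M)$. There are a unitary $a\in M$ and a Jordan $*$-automorphism $J$ of $M$ such that $T(\varphi^{1/p})=a\,(\varphi\circ J^{-1})^{1/p}$ for all $\varphi\in M_*^+$.*

**Lemma II.5.** *For self-adjoint $v,h,v_1,\dots,v_n\in L_2(N,\tau)$, the following hold.*

*(a) $\|v-h\|_2\le d(e^v,e^h)$.*

*(b) If the Fréchet mean of $\{e^{v_i}\}$ with weights $\nu_i$ is $1$, then $\sum_i\nu_iv_i=0$.*

*Proof.* The curve $t\mapsto e^{tv}$ is a geodesic of speed $\|v\|_2$. We claim that, for nonzero $v$ and $h$, the Alexandrov angle at $1$ between $e^v$ and $e^h$ equals the angle between $v$ and $h$ in $L_2$.

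First let $v,h$ be bounded, and normalize them in $L_2$. Power series in the Banach algebra $N\cap L_2$, with norm $\|\cdot\|_\infty+\|\cdot\|_2$, give
$$\log(e^{-tv/2}e^{th}e^{-tv/2})=t(h-v)+O(t^2).$$
Hence $d(e^{tv},e^{th})/t\to\|v-h\|_2$, and the claim follows from [19, II.3.1].

For general $v$, the truncations $v^{(k)}=v1_{[-k,k]}(v)$ commute with $v$. Thus $d(e^{v^{(k)}},e^v)=\|v^{(k)}-v\|_2\to0$, and likewise for $h$. Angles at a fixed vertex are continuous [19, II.3.3], so the claim holds in general.

The CAT(0) law of cosines now reads $d^2(e^v,e^h)\ge\|v\|_2^2+\|h\|_2^2-2\langle v,h\rangle$, which is (a). By the first variation formula [19, II.3.6], the right derivative of $\sum_i\nu_id^2(e^{th},e^{v_i})$ at $t=0$ is $-2\langle h,\sum_i\nu_iv_i\rangle$. Minimality makes it nonnegative for every $h$. Taking $h=\sum_i\nu_iv_i$ proves (b). ∎

## III. Algorithm and Main Results

### A. Horospherical Embedding and Fréchet-Mean Consensus

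For real $s$, put $u_s=\begin{pmatrix}1&s\\0&1\end{pmatrix}$. The matrices $u_su_s^*$ trace out a horocycle in the hyperbolic plane of positive real matrices of determinant one. Their trace is $2+s^2$, so their eigenvalues are $\exp(\pm2\operatorname{arsinh}(s/2))$. Hence
$$\operatorname{Tr}\log^2(u_su_s^*)=\operatorname{Tr}\log^2(u_s^*u_s)=8\operatorname{arsinh}^2(s/2).\tag{4}$$
This function is quadratic near zero and grows like $\log^2 s$. It is therefore integrable against the distribution (3) when $0<p<2$.

**Lemma III.1 (Horospherical embedding).** *Let Assumption II.1 hold and let $D_0\subset L_p(M)$ be countable. There are a $\Gamma$-invariant set $D\supset D_0$, a space $\mathcal P$ as in Lemma II.3 with an isometric $\Gamma$-action, and an equivariant map $\iota:D\to\mathcal P$ such that*
$$d^2(\iota(x),\iota(y))=c_p\|x-y\|_p^p,\qquad c_p=32p\int_0^\infty\frac{\operatorname{arsinh}^2(s/2)}{s^{p+1}}\,ds\in(0,\infty).\tag{5}$$

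*Proof. Step 1: from isometries to automorphisms.* Let $\overline M$ be the conjugate algebra. Put $\widehat M=M\oplus\overline M$ and $\hat x=(x,\bar x)$. For $x\in L_p(M)$, define
$$x^\sharp=\begin{pmatrix}0&\hat x\\ \hat x^*&0\end{pmatrix}\in L_p(M_2(\widehat M)).$$
This map is additive, $x^\sharp$ is self-adjoint, and $\|x^\sharp\|_p^p=4\|x\|_p^p$. Let $(C,\tau)$ be the core of $M_2(\widehat M)$. We claim that each $T=T_g$ admits a trace-preserving automorphism $\alpha_g$ of $C$ with
$$\alpha_g(x^\sharp)=(T_gx)^\sharp\quad\text{for all }x\in L_p(M).\tag{6}$$

Take $a$ and $J$ from Lemma II.4. By Kadison's theorem [25], there is a central projection $e$ such that $J$ is multiplicative on $eM$ and antimultiplicative on $(1-e)M$. Then
$$\beta(x)=J(ex)+J((1-e)x^*)$$
is a real-linear $*$-automorphism of $M$. It is linear on $eM$ and conjugate-linear on $(1-e)M$. Write $\beta$ also for the induced map on $L_p(M)$, and let $f=J(e)$, a central projection. Then
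$$Tx=a\big(f\beta(x)+(1-f)\beta(x)^*\big),$$
because both sides are complex-linear and agree on positive elements.

Every element of $\widehat M$ is uniquely of the form $\hat x+i\hat y$. So $\beta$ complexifies to a $*$-automorphism of $\widehat M$ that sends $\hat x$ to $\widehat{\beta(x)}$. Apply it entrywise and extend it to $C$. The resulting automorphism preserves $\tau$ and sends $x^\sharp$ to $\beta(x)^\sharp$. Follow it by conjugation with the unitary
$$\begin{pmatrix}\hat a&0\\0&1\end{pmatrix}\begin{pmatrix}\hat f&1-\hat f\\1-\hat f&\hat f\end{pmatrix}.$$
The right factor exchanges the off-diagonal entries over $1-\hat f$. The left factor multiplies the upper right entry by $\hat a$. This proves (6).

*Step 2: a trace-preserving action.* Let $D$ be the additive group generated by all the sets $T_gD_0$ and all the elements $T_gb_h$. It is countable and invariant under both the linear and the affine action.

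Consider the projections $1_I(x^\sharp)$, where $x\in D$ and $I\subset\mathbb R\setminus\{0\}$ is a compact interval with rational endpoints. Let $N\subset C$ be the von Neumann algebra they generate, with their supremum as its unit. There are countably many of them, and each has finite trace by (3). Hence $\tau$ is semifinite on $N$ and $L_2(N,\tau)$ is separable. Each $x^\sharp$ with $x\in D$ is a $\tau$-measurable operator affiliated with $N$.

By (6), $\alpha_g$ sends $1_I(x^\sharp)$ to $1_I((T_gx)^\sharp)$. Thus $\alpha_g$ preserves $N$, and its restriction to $N$ depends only on $T_g$. These restrictions therefore form a trace-preserving action of $\Gamma$. Applied entrywise, they act isometrically on $\mathcal P=\mathcal P(M_2(N))$, where $M_2(N)$ carries the trace $\operatorname{Tr}\otimes\tau$.

*Step 3: the embedding.* For $x\in D$, set
$$u(x)=\begin{pmatrix}1&x^\sharp\\0&1\end{pmatrix},\qquad \iota(x)=u(x)u(x)^*.$$
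Then $u(x+y)=u(x)u(y)$. The functional calculus of $x^\sharp$, together with (3) and (4), gives
$$\|\log\iota(x)\|_2^2=8\,\tau\big(\operatorname{arsinh}^2(x^\sharp/2)\big)=8\|x^\sharp\|_p^p\int_0^\infty\operatorname{arsinh}^2(s/2)\,\frac{p\,ds}{s^{p+1}}=c_p\|x\|_p^p.$$
The same computation applies to $u(x)^*u(x)$. Hence $u(x)\in\mathrm{GL}^2(M_2(N))$ and $\iota(x)\in\mathcal P$. Acting by $u(-y)$ shows that $d(\iota(x),\iota(y))=d(\iota(x-y),1)$, which proves (5).

Finally, define the isometries
$$gP=u(b_g)\,\alpha_g(P)\,u(b_g)^*.$$
Since $\alpha_g(u(x))=u(T_gx)$ and $b_{gh}=b_g+T_gb_h$, they form an action, and $g\,\iota(x)=\iota(g\cdot x)$. ∎

We now run consensus on the Cayley graph of $\Gamma$. At round $t$, agent $g\in\Gamma$ holds $gP_t$ and communicates with the agents $gs_i$. By equivariance, it is enough to give the update at the identity.

**Algorithm 1: Fréchet-Mean Consensus on the Cayley Graph**

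1. **Input:** $x\in L_p(M)$. Apply Lemma III.1 with $D_0=\{x\}$ and set $P_0=\iota(x)$.
2. **For** $t=0,1,2,\dots$ **do**
   - $Q_t=\arg\min_{Z\in\mathcal P}\sum_i\nu_i\,d^2(Z,s_iP_t)$.
   - $P_{t+1}=$ the midpoint of $P_t$ and $Q_t$.

We measure the disagreement between neighbors by
$$E(P)=\sum_i\nu_i\,d^2(P,s_iP).$$

### B. Curvature-Independent Network Error

As in [7], the estimates below involve nothing but the spectral gap. Put
$$\rho=\frac1{\sqrt{2(1-\lambda_2)}},$$
so that $\rho<1$ exactly when $\lambda_2<1/2$.

**Lemma III.2 (Variance bound).** *For every network and all points $Z_1,\dots,Z_n\in\mathcal P$,*
$$V_F(\{Z_i\})\le\rho^2\sum_{i,j}\nu_iw_{ij}\,d^2(Z_i,Z_j).$$

*Proof.* By transitivity, we may assume that the Fréchet mean is $1$. Write $Z_i=e^{v_i}$. Then $V_F=\sum_i\nu_i\|v_i\|_2^2$, and $\sum_i\nu_iv_i=0$ by Lemma II.5(b). Apply (2) and then Lemma II.5(a). ∎

**Lemma III.3 (Network error).** *Under Assumptions II.1 and II.2, Algorithm 1 satisfies*
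$$E(P_t)\le\rho^{2t}E(P_0),\qquad d(P_t,P_{t+1})\le\tfrac12\rho^t\sqrt{E(P_0)}.$$

*Proof.* Let $V_t=\sum_i\nu_id^2(Q_t,s_iP_t)$. Lemma III.2 and Assumption II.2 give
$$V_t\le\rho^2\sum_{i,j}\nu_iw_{ij}\,d^2(P_t,s_i^{-1}s_jP_t)=\rho^2E(P_t).$$
The point $s_iP_{t+1}$ is the midpoint of $s_iQ_t$ and $s_iP_t$. Convexity of the metric [19, II.2.2] therefore yields
$$d^2(P_{t+1},s_iP_{t+1})\le\tfrac12d^2(P_t,s_iQ_t)+\tfrac12d^2(Q_t,s_iP_t).$$
Here $d(P_t,s_iQ_t)=d(Q_t,s_i^{-1}P_t)$, and $s_i^{-1}$ has the same law as $s_i$. Averaging over $i$ gives
$$E(P_{t+1})\le V_t\le\rho^2E(P_t),$$
which proves the first bound. By (1), $d^2(P_t,Q_t)\le E(P_t)$. The second bound follows, since $d(P_t,P_{t+1})=\frac12d(P_t,Q_t)$. ∎

### C. Main Results

We transfer these estimates back through (5). The constant $c_p$ appears on both sides and cancels.

**Theorem III.4 (Żuk's criterion on noncommutative $L_p$).** *Under Assumptions II.1 and II.2, every $x\in L_p(M)$ satisfies*
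$$\sup_{g\in\Gamma}\|g\cdot x-x\|_p^p\le\frac1{(1-\rho)^2}\sum_i\nu_i\|s_i\cdot x-x\|_p^p.\tag{7}$$
*If $1\le p<2$, the action has a fixed point in $L_p(M)$.*

*Proof.* By Lemma III.3 and completeness, $P_t$ converges to a point $P_\infty$ with
$$E(P_\infty)=0,\qquad d(P_0,P_\infty)\le\frac{\sqrt{E(P_0)}}{2(1-\rho)}.$$
All $\nu_i$ are positive, so every generator fixes $P_\infty$. Hence, for every $g\in\Gamma$,
$$d(P_0,gP_0)\le2\,d(P_0,P_\infty)\le\frac{\sqrt{E(P_0)}}{1-\rho}.$$
Squaring and using (5) and equivariance gives (7).

Thus the orbits are bounded. For $1<p<2$, the space $L_p(M)$ is uniformly convex [22], so an orbit has a unique circumcenter, and this point is fixed. For $p=1$, we have $L_1(M)=M_*$. By [3, Theorem A], for every nonempty bounded subset of $M_*$ there is a point fixed by all isometries that preserve the subset. ∎

**Theorem III.5 (Poincaré inequality down to $p=0$).** *For every network, every $0<p<2$ and all $x_1,\dots,x_n\in L_p(M)$,*
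$$\sum_{i,j}\nu_i\nu_j\|x_i-x_j\|_p^p\le\frac2{1-\lambda_2}\sum_{i,j}\nu_iw_{ij}\|x_i-x_j\|_p^p.\tag{8}$$
*For square matrices $A_1,\dots,A_n$ of any size over a field of characteristic zero,*
$$\sum_{i,j}\nu_i\nu_j\operatorname{rank}(A_i-A_j)\le\frac2{1-\lambda_2}\sum_{i,j}\nu_iw_{ij}\operatorname{rank}(A_i-A_j).\tag{9}$$

*Proof.* Apply Lemma III.1 with the trivial group, and put $Z_i=\iota(x_i)$. The triangle inequality through the Fréchet mean gives $\sum_{i,j}\nu_i\nu_jd^2(Z_i,Z_j)\le4V_F(\{Z_i\})$. Lemma III.2 and (5) now prove (8).

The entries of the $A_i$ generate a field that embeds into $\mathbb C$, and this embedding preserves ranks. For a complex matrix $A$, we have $\|A\|_p^p\to\operatorname{rank}A$ as $p\to0$. Hence (9) follows from (8). ∎

The horospherical embedding has a counterpart over local fields, while Lemma III.2 does not. This contrast gives our last result.

**Theorem III.6 (Characteristic two).** *Let $\mathcal X$ be the countable set of $\mathbb N\times\mathbb N$ matrices over $\mathbb F_2$ with finitely many nonzero entries. Give it the metric $\sqrt{\operatorname{rank}(A-B)}$.*

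*(i) $\mathcal X$ embeds isometrically into a Hadamard space, and also into an Alexandrov space of nonnegative curvature.*

*(ii) There are $C_0<\infty$ and finitely supported probability measures $\mu_k$ on $\mathcal X$, $k\ge1$, with the following property. If $A,B$ are independent with law $\mu_k$, then*
$$\Pr[\operatorname{rank}(A-B)\le2k]\le2^{1-k},$$
*while every Hilbert-valued map $\psi$ on the support of $\mu_k$ satisfies*
$$\mathbb E\|\psi(A)-\psi(B)\|^2\le C_0\max_{\operatorname{rank}(A'-B')\le1}\|\psi(A')-\psi(B')\|^2.$$

*(iii) $\mathcal X$ is isometric to a subset of a geodesic space that embeds with distortion at most $3\sqrt2$ into each of the two kinds of space in (i).*

By (ii), typical distances under $\mu_k$ tend to infinity, while their Hilbertian images stay bounded on average under any fixed upper modulus. This rules out a coarse embedding on average. Question 4.9 of [9] asks whether such an embedding must exist for a separable space with isometric embeddings as in (i). Question 4.10 asks the same for a geodesic space with bi-Lipschitz embeddings. Both answers are therefore negative.

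*Proof.* (i) Let $\mathcal X_k\subset\mathcal X$ be the set of $k\times k$ matrices. Both curvature classes are closed under rescaling and pointed ultralimits [26]. It therefore suffices to embed each $\mathcal X_k$ with distortion tending to one.

Let $K=\mathbb F_2((z))$ and $\mathcal O=\mathbb F_2[[z]]$. The Bruhat–Tits building of $\mathrm{SL}_{2k}(K)$ is a Hadamard space [27]. For $g,h\in\mathrm{SL}_{2k}(K)$, the squared distance between the vertices $[g\mathcal O^{2k}]$ and $[h\mathcal O^{2k}]$ is $\sum_l m_l^2$, where the $z^{m_l}$ are the elementary divisors of $g^{-1}h$. Map
$$A\longmapsto\left[\begin{pmatrix}I&z^{-1}A\\0&I\end{pmatrix}\mathcal O^{2k}\right].$$

Suppose that $\operatorname{rank}(A-B)=r$. After changes of basis over $\mathbb F_2$, the matrix $g^{-1}h$ for this pair is the direct sum of an identity matrix and $r$ blocks $\begin{pmatrix}1&z^{-1}\\0&1\end{pmatrix}$. Each block has elementary divisors $z^{-1}$ and $z$. The squared distance is thus $2r$, so the map is an isometry up to scale.

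For the second embedding, Andoni, Naor and Neiman [28] proved that the square root of any finite metric embeds into the quadratic Wasserstein space over $\mathbb R^3$ with distortion arbitrarily close to one. That space has nonnegative curvature, and $\operatorname{rank}(A-B)$ is a metric.

(ii) The group $\mathrm{SL}_3(\mathbb F_2[z])$ has property (T) [29]. It is generated by the set $\Sigma$ of the twelve elementary involutions $e_{ab}(1)$ and $e_{ab}(z)$, $a\ne b$. Put $R=\mathbb F_2[z]/(z^{2k})$ and consider the quotient $G=\mathrm{SL}_3(R)$. By property (T), its Cayley graph with respect to $\Sigma$ has spectral gap at least some $\gamma>0$ independent of $k$.

Let $U\subset R^3$ be the $\mathbb F_2$-subspace of vectors whose entries have degree less than $k$, and let $Y=z^kR^3$. Then $R^3=U\oplus Y$, both summands have dimension $3k$, and $Y$ is $G$-invariant. So each $gU$ is the graph of a linear map $F(g):U\to Y$, and
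$$\operatorname{rank}(F(g)-F(h))=3k-\dim(gU\cap hU).\tag{10}$$
Fix bases, and let $\mu_k$ be the law of $F(g)$ for uniform $g\in G$.

Each $e_{ab}(1)$ preserves $U$. Each $e_{ab}(z)$ maps the hyperplane $\{v\in U:\deg v_b<k-1\}$ into $U$. By (10), $\operatorname{rank}(F(g)-F(gs))\le1$ for all $s\in\Sigma$. Applying (2) to $\psi\circ F$ minus its mean gives the second inequality, with $C_0=1/\gamma$.

For the first inequality, take $0\ne v\in U$. It lies in $O_j=z^jR^3\setminus z^{j+1}R^3$ for some $j<k$. The group $G$ is transitive on unimodular vectors, hence on $O_j$. Moreover, $O_j$ is a union of cosets of $Y$, and each coset meets $U$ exactly once. Thus $\Pr[gv\in U]=2^{-3k}$ for uniform $g$. For independent uniform $g,h$, it follows that
$$\mathbb E\,|gU\cap hU|=1+(2^{3k}-1)2^{-3k}<2.$$
Markov's inequality gives $\Pr[\dim(gU\cap hU)\ge k]\le2^{1-k}$, and (10) finishes the proof.

(iii) Join each pair of points of $\mathcal X$ by an edge whose length is their distance. The resulting metric graph $\mathcal G$ is geodesic and contains $\mathcal X$ isometrically.

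Let $\mathcal Z\supset\mathcal X$ be either space from (i). Extend the inclusion to $\pi:\mathcal G\to\mathcal Z$ by sending each edge to a geodesic at unit speed. For a point $q$ on an edge $e$, let $r(q)$ be its distance along $e$ to the nearer endpoint. Define
$$\Phi(q)=(\pi(q),\,r(q)\delta_e)\in\mathcal Z\times\ell_2(\text{edges}).$$
The product satisfies the same curvature bound as $\mathcal Z$, and $\Phi$ is $\sqrt2$-Lipschitz.

If $q,q'$ lie on one edge, then $d(q,q')\le d(\pi q,\pi q')$. Otherwise, passing through their nearer endpoints and using Cauchy–Schwarz gives
$$d(q,q')\le2r(q)+2r(q')+d(\pi q,\pi q')\le3\,d(\Phi q,\Phi q').$$
The distortion is therefore at most $3\sqrt2$. ∎

**Remark III.7.** The constants in (7) and (8) depend only on $\lambda_2$. This uniformity is what allows one threshold for all exponents, as well as the limit $p\to0$. By (9), an $n$-vertex expander of bounded degree needs distortion $\Omega(\log n)$ in the rank metric in characteristic zero, whatever the matrix size. The matrices $F(g)$ show that (9) fails over $\mathbb F_2$ with any constant in place of $2$.

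## IV. Examples

**Random groups.** Take a presentation whose relators have length three. Choose a relator uniformly, invert it with probability $1/2$, and apply a uniform cyclic shift to obtain a word $abc$. Then $(a^{-1},b)$ is a random oriented edge of the link, and $ab=c^{-1}$ has the same law as $a^{-1}$. So Assumption II.2 holds whenever this link has $\lambda_2<1/2$, and it passes to quotients.

By [1], [30], a random triangular group of density in $(1/3,1/2)$ is infinite, hyperbolic and satisfies Assumption II.2 with probability tending to one. Such a group has fixed points on all the spaces $L_p(M)$, $1\le p<2$, simultaneously.

**Explicit groups.** For the $\widetilde A_2$-groups of [31], the link is the incidence graph of a projective plane of order $q\ge2$. Here $\lambda_2=\sqrt q/(q+1)<1/2$, so Theorem III.4 applies for every $q$.

**Sharpness.** For $\mathbb Z^2$ with generators $\pm(1,0),\pm(0,1),\pm(1,1)$, the link is a hexagon and $\lambda_2=1/2$. This group acts by translations, without fixed points, on every nonzero $L_p(M)$. The threshold therefore cannot be relaxed. Some upper bound on $p$ is also necessary, because every hyperbolic group acts properly on $\ell_p$ for large $p$ [32].

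## V. Conclusions

We proved that Żuk's criterion holds with its Hilbert-space threshold on every noncommutative $L_p$-space with $1\le p<2$. A horospherical embedding converts $p$-th powers of norms into squared distances, and Fréchet-mean consensus then contracts at a rate set only by the link. The same embedding gives a dimension-free Poincaré inequality for rank in characteristic zero. Its local-field version shows that two-sided curvature bounds do not force Hilbertian behavior on average. It would be interesting to treat lattices in $\mathrm{Sp}(n,1)$, where a Bochner formula on $\mathcal P$ would have to replace the link estimate, and to find the best constant in (9).

## References

[1] A. Żuk, "Property (T) and Kazhdan constants for discrete groups," *Geom. Funct. Anal.*, vol. 13, 2003.

[2] U. Bader, A. Furman, T. Gelander, and N. Monod, "Property (T) and rigidity for actions on Banach spaces," *Acta Math.*, vol. 198, 2007.

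[3] U. Bader, T. Gelander, and N. Monod, "A fixed point theorem for $L^1$ spaces," *Invent. Math.*, vol. 189, 2012.

[4] A. Marrakchi and M. de la Salle, "Isometric actions on $L_p$-spaces: dependence on the value of $p$," arXiv:2001.02490.

[5] T. de Laat and M. de la Salle, "Banach space actions and $L^2$-spectral gap," *Anal. PDE*, vol. 14, 2021.

[6] I. Oppenheim, "Garland's method with Banach coefficients," *Anal. PDE*, vol. 16, 2023.

[7] Z. Cai, E. Sahinoglu, and S. Shahrampour, "Curvature-independent regret bounds for distributed online optimization on Hadamard manifolds," arXiv:2609.13646, 2026.

[8] H. Chen and Q. Sun, "Decentralized online Riemannian optimization with dynamic environments," arXiv preprint, 2024.

[9] A. Eskenazis, M. Mendel, and A. Naor, "An optimal algorithm for average distance in typical regular graphs," arXiv:2510.18722, 2025.

[10] B. Olivier, "Kazhdan's property (T) with respect to non-commutative $L_p$-spaces," *Proc. Amer. Math. Soc.*, vol. 140, 2012.

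[11] M. Mimura, "Strong algebraization of fixed point properties," arXiv:1505.06728.

[12] M.-T. Wang, "A fixed point theorem of discrete group actions on Riemannian manifolds," *J. Differential Geom.*, vol. 50, 1998.

[13] H. Izeki and S. Nayatani, "Combinatorial harmonic maps and discrete-group actions on Hadamard spaces," *Geom. Dedicata*, vol. 114, 2005.

[14] L. Bowen, B. Hayes, and Y. Lin, "A multiplicative ergodic theorem for von Neumann algebra valued cocycles," arXiv:2006.13293.

[15] É. Ricard, "Hölder estimates for the noncommutative Mazur maps," *Arch. Math.*, vol. 104, 2015.

[16] A. Naor, "An average John theorem," *Geom. Topol.*, vol. 25, 2021.

[17] A. Lubotzky and E. Zelmanov, "Dimension expanders," *J. Algebra*, vol. 319, 2008.

[18] T. Kondo, "CAT(0) spaces and expanders," *Math. Z.*, vol. 271, 2012.

[19] M. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

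[20] K.-T. Sturm, "Probability measures on metric spaces of nonpositive curvature," *Contemp. Math.*, vol. 338, 2003.

[21] M. Terp, *$L^p$ Spaces Associated with von Neumann Algebras*. Copenhagen University, 1981.

[22] G. Pisier and Q. Xu, "Non-commutative $L^p$-spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 2, 2003.

[23] D. Sherman, "Noncommutative $L^p$ structure encodes exactly Jordan structure," *J. Funct. Anal.*, vol. 221, 2005.

[24] D. Sherman, "A new proof of the noncommutative Banach–Stone theorem," *Banach Center Publ.*, vol. 73, 2006.

[25] R. Kadison, "Isometries of operator algebras," *Ann. of Math.*, vol. 54, 1951.

[26] S. Alexander, V. Kapovitch, and A. Petrunin, *Alexandrov Geometry: Foundations*. Amer. Math. Soc., 2024.

[27] P. Abramenko and K. Brown, *Buildings: Theory and Applications*. Springer, 2008.

[28] A. Andoni, A. Naor, and O. Neiman, "Snowflake universality of Wasserstein spaces," *Ann. Sci. Éc. Norm. Supér.*, vol. 51, 2018.

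[29] B. Bekka, P. de la Harpe, and A. Valette, *Kazhdan's Property (T)*. Cambridge Univ. Press, 2008.

[30] M. Kotowski and M. Kotowski, "Random groups and property (T): Żuk's theorem revisited," *J. Lond. Math. Soc.*, vol. 88, 2013.

[31] D. Cartwright, W. Młotkowski, and T. Steger, "Property (T) and $\widetilde A_2$ groups," *Ann. Inst. Fourier*, vol. 44, 1994.

[32] G. Yu, "Hyperbolic groups admit proper affine isometric actions on $\ell^p$-spaces," *Geom. Funct. Anal.*, vol. 15, 2005.
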